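\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ReLU}{\texttt{ReLU}}
\newcommand{\Habs}{\mathcal{H}_{\rm sym}}
\newcommand{\Hrelu}{\mathcal{H}_{\rm ReLU}}
\newcommand{\er}{{\rm er}}
\newcommand{\her}{\widehat{\rm er}}
\newcommand{\Gap}{{\rm Gap}}
\newcommand{\Risk}{{\rm Risk}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Sample Complexity of Classification\\ by Two-Layer Networks with Non-Negative Output Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

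\begin{document}
\maketitle

\begin{abstract}
Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that a two-layer network with non-negative output weights and small squared training error generalizes, whatever its width and however it was trained. We ask: \emph{does this remain true when the network is thresholded and used as a classifier?} The answer depends on a parameter that plays no role in regression: the thickness of the spherical shell that carries the inputs. For rotationally invariant inputs in $\R^d$ whose norm has relative spread $1/\kappa$, the sample complexity for error $\epsilon$ is $\Theta(\kappa^2d/\epsilon^3)$, with no logarithmic factors, whenever $\kappa$ and $1/\epsilon$ are polynomial in $d$. The upper bound holds uniformly over all non-negative networks with absolute value activation, with no restriction on width or norm. The lower bound holds for every learning algorithm, even with noiseless labels. Thus Gaussian inputs require $\Theta(d^2/\epsilon^3)$ samples and inputs uniform in a ball require $\Theta(d^3/\epsilon^3)$, while on a sphere no number of samples suffices. Up to logarithmic factors, every symmetric log-concave distribution lies between the Gaussian and the ball. The same rates hold for non-negative ReLU networks when the class below the threshold surrounds the origin. Without such a condition, an interpolating classifier can fail even on exponentially many samples.
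\end{abstract}

\tableofcontents

\section{Introduction}

Very wide neural networks often predict well, although counting their parameters suggests that they should not. Bounds in terms of the size of the weights~\cite{Bar98,BM02} do not involve the width, but they are useful only if something keeps the weights small. Gamarnik, K{\i}z{\i}lda\u{g} and Zadik~\cite{GKZ21} found a mechanism that does so for every training algorithm. If the output weights of a two-layer network are non-negative, then the neurons cannot cancel, and a small squared error on $O(d\log d)$ samples forces the sum of these weights, the \emph{outer norm}, to be bounded. They call this \emph{self-regularity} and deduce generalization bounds for regression. For Lipschitz losses, a bounded outer norm in fact gives a generalization gap of order $\sqrt{d/N}$ from $N$ samples~\cite{BM02}. Non-negative ReLU networks with Gaussian inputs and real-valued labels are now also known to be learnable in polynomial time~\cite{Zhe26,DDWZ26}.

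Classification is set aside in~\cite[Section~3.1]{GKZ21}, since the sign of a non-negative network carries no information. One can, however, compare the output with a threshold. This raises the question that we study: \emph{how many samples force every non-negative classifier with small training error to have small test error?} The classifiers in question are defined by convex sets, and their VC dimension is infinite. Under Gaussian inputs, learning arbitrary convex sets takes $2^{\Omega(\sqrt d)}$ samples~\cite{KOS08}, whereas ellipsoids have only $O(d^2)$ parameters.

We determine the answer up to a constant factor for rotationally invariant inputs. If the norm of the input has relative spread $1/\kappa$, then the error is of order
\[
\left(\kappa^2d/N\right)^{1/3}.
\]
This rate is achieved by the \emph{worst} classifier that fits the data, and it cannot be improved by the \emph{best} learning algorithm. For Gaussian inputs $\kappa=\sqrt d$, so self-regularity survives thresholding, but the sample size must grow from $d$ to $d^2$. Up to logarithms, this increase is unavoidable for \emph{every} log-concave distribution. Moreover, the distributional assumptions of~\cite{GKZ21} put no bound on $\kappa$, and under those assumptions alone no guarantee for classification is possible.

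We are not aware of earlier work on the sample complexity of this class. The closest tools are the margin bounds of~\cite{Bar98,SFBL98,KP02}. Combined with our anti-concentration estimates, they give a gap of $(\kappa^2d/N)^{1/4}$. Their relative versions, such as~\cite{GZ13}, lead to the exponent $1/3$ at zero training error, with logarithmic losses. Another route is to sparsify the network by Talagrand's theorem on subspaces of $L_1$~\cite{Tal90} and apply the theory of classes of sets with large bracketing entropy~\cite{Dud82,Han21}. This also gives the exponent $1/3$, but loses a factor of $d$ in the sample size. Our upper bound has none of these losses. Its proof localizes to a shrinking sequence of margins, an idea that appears in a different form in~\cite{KP02}. Our lower bounds follow the information-theoretic method of~\cite{HKS94,YB99}, and nearly orthogonal neurons were used for lower bounds in regression in~\cite{KB17}. The new step is to show that an accurate classifier reveals many of the hidden neurons of a random teacher, although each label carries very little information.

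\subsection*{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\bar w=w/\|w\|$. The letters $P$ and $P_N$ denote the law of the data and the empirical measure, and $Pg=\int g\,dP$. Constants $C,c>0$ may change from line to line, while numbered constants are fixed. A non-zero input is written as $x=\rho\theta$, where $\rho=\|x\|/\sqrt d$ and $\|\theta\|=\sqrt d$.

\paragraph{Setup.} A \emph{non-negative classifier} is a function
\begin{equation}\label{eq:net}
h(x)=\ind\{f(x)>b\},\qquad f(x)=\sum_{1\le j\le m}a_j\sigma(w_j^Tx),\qquad a_j\ge0,\quad \|w_j\|=1,\quad b\ge0.
\end{equation}
The width $m$ and the outer norm $\|a\|_1$ are unrestricted. Let $\Hrelu$ be the class of such functions with $\sigma(z)=\ReLU(z)=\max\{z,0\}$. Let $\Habs\subset\Hrelu$ be the class of \emph{symmetric} classifiers, for which $\sigma(z)=|z|=\ReLU(z)+\ReLU(-z)$. Their zero sets have the form $\{x:\|Ax\|_1\le b\}$, where the matrix $A$ has any number of rows.

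The data $(X_i,Y_i)\in\R^d\times\{0,1\}$, $1\le i\le N$, are i.i.d. The test and training errors are $\er(h)=P(h(X)\ne Y)$ and $\her(h)=P_N(h(X)\ne Y)$. For a given law of $X$, define
\[
\Gap(N)=\sup_{Y|X}\ \E\sup_{h\in\Habs}\bigl|\er(h)-\her(h)\bigr|,\qquad
\Risk(N)=\inf_{\hat h}\ \sup_{h^*\in\Habs}\E\,P(\hat h\ne h^*).
\]
In $\Gap(N)$, the outer supremum is over all conditional laws of the label. In $\Risk(N)$, the labels are $Y_i=h^*(X_i)$. The learner $\hat h$ may be randomized, may know the law of $X$, and may output any classifier. A learner can return a member of $\Habs$ that fits the data, so $\Risk(N)\le\Gap(N)$.

\paragraph{Distributional assumptions.} Our sharpest results concern the following inputs.

\begin{definition}\label{def:shell}
Fix $L\ge1$ and let $\kappa\ge2$. The vector $X=\rho\theta$ has a \emph{$\kappa$-shell distribution} if $\theta$ is uniform on the sphere of radius $\sqrt d$, the radius $\rho$ is independent of $\theta$, and $\rho$ has a density $p$ such that
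\[
p\le L\kappa\ \text{ everywhere},\qquad p\ge\kappa/L\ \text{ on }[1-1/\kappa,1],\qquad \P(\rho\notin[1/2,2])\le Le^{-d/L}.
\]
\end{definition}

With an absolute constant $L$, this covers $\mathcal N(0,I_d)$ with $\kappa=\sqrt d$, and the uniform distribution on the ball of radius $\sqrt d$ with $\kappa=d$. Every $\kappa\ge2$ is obtained by taking $\rho$ uniform on $[1-1/\kappa,1]$.

\begin{assumption}\label{as:poly}
We fix $K\ge1$ and assume that $N,\kappa\le d^K$ and that $d$ is large enough in terms of $K$ and $L$. Constants may depend on $K$ and $L$ only.
\end{assumption}

\paragraph{Tools.} We use the following facts about log-concave distributions. Parts (c) and (d) are the slicing and thin-shell theorems.

\begin{theorem}\label{thm:lcfacts}
Let $X\in\R^d$ be log-concave and isotropic, that is, with mean zero and covariance $I_d$. There is an absolute constant $C$ such that:
\begin{itemize}
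\item[(a)] for every unit vector $w$, the density of $w^TX$ is at most $1$~\cite{LV07};
\item[(b)] $\P(\|X\|>C\sqrt d)\le e^{-\sqrt d}$~\cite{Pao06};
\item[(c)] the density of $X$ is at most $C^d$~\cite{KL25a};
\item[(d)] ${\rm Var}(\|X\|^2)\le Cd$~\cite{KL25b}.
\end{itemize}
\end{theorem}

We also use symmetrization, contraction, the bounded differences inequality, and the inequalities of Sudakov and Sudakov--Fernique; see~\cite{BLM13}. We need two more estimates from that book. By Bernstein's inequality, if $g_1,\dots,g_M$ satisfy $|g_k|\le1$ and $Pg_k^2\le v$, then
\begin{equation}\label{eq:bern}
\E\max_k|(P_N-P)g_k|\le C\left(\sqrt{\frac{v\ln(2M)}N}+\frac{\ln(2M)}N\right).
\end{equation}
If $Z=\sup_g\sum_{i\le N}g(X_i)$, where $g$ ranges over a class of $[0,1]$-valued functions, then $Z$ is self-bounding, and~\cite[Theorem~6.12]{BLM13} gives
\begin{equation}\label{eq:selfb}
\ln\E e^{Z}\le(e-1)\E Z.
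\end{equation}

\paragraph{Paper organization.} Section~\ref{sec:main} states the main results. Section~\ref{sec:gen} gives the uniform convergence theorem behind the upper bounds and lists the resulting sample sizes. Open questions are in Section~\ref{sec:concl}, and all proofs are in Section~\ref{sec:proofs}.

\section{Self-Regularity in Classification}\label{sec:main}

\subsection{Symmetric Networks with Rotationally Invariant Inputs}

We begin with the case in which the upper and lower bounds match.

\begin{theorem}\label{thm:shell}
Let $X$ have a $\kappa$-shell distribution, and set $\epsilon_N=\min\{1,(\kappa^2d/N)^{1/3}\}$. Under Assumption~\ref{as:poly},
\[
c\,\epsilon_N\le\Risk(N)\le\Gap(N)\le C\epsilon_N.
\]
\end{theorem}

The upper bound is proved in Section~\ref{sec:pf-upper} and the lower bound in Section~\ref{sec:pf-shell}.

The theorem says that three things change the worst-case error by at most a constant factor: label noise, the choice of the training algorithm, and knowledge of the input distribution. It also says that the radial part of the input matters a great deal. The Gaussian and the uniform distribution on the ball have almost the same low-dimensional marginals, yet their sample complexities differ by a factor of $d$. The class $\Habs$ is invariant under invertible linear maps, so the Gaussian result holds for every non-singular covariance.

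\subsection{Symmetric Networks with Log-Concave Inputs}

The next result shows that these two examples are the extreme cases among symmetric log-concave distributions, up to logarithms.

\begin{theorem}\label{thm:lc}
Let $X$ have an even log-concave density on $\R^d$. Under Assumption~\ref{as:poly},
\[
\frac{c}{(\ln d)^{8/3}}\min\left\{1,\left(\frac{d^2}N\right)^{1/3}\right\}\le\Risk(N)\le\Gap(N)\le C\left(\frac{d^3}N\right)^{1/3}.
\]
The lower bound holds for every log-concave density with mean zero.
\end{theorem}

The upper bound is proved in Section~\ref{sec:pf-upper} and the lower bound in Section~\ref{sec:pf-lc}. The lower bound rests on the thin-shell theorem: every isotropic log-concave distribution is at least as concentrated near a sphere as the Gaussian, up to a constant.

\subsection{ReLU Networks}

A classification error does not penalize large outputs on the class $Y=1$. For ReLU networks, the outer norm must therefore be controlled by the class $Y=0$ alone. We impose on that class the condition that~\cite{GKZ21} imposes on the whole distribution in the case of step networks.

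\begin{theorem}\label{thm:relu}
Let $X$ have a $\kappa$-shell distribution, or let it be isotropic with an even log-concave density and set $\kappa=d$. Suppose that Assumption~\ref{as:poly} holds and that, for some $\eta>0$,
\begin{equation}\label{eq:surround}
\inf_{\|w\|=1}\P\left(w^TX\ge\eta,\ Y=0\right)\ge\eta.
\end{equation}
\begin{itemize}
\item[(a)] If $N\ge Cd/\eta^2$, then with probability at least $1-2e^{-d}$, every $h\in\Hrelu$ with $\her(h)\le\eta/4$ satisfies
\[
\|a\|_1\le\frac{4b}{\eta^2}\qquad\text{and}\qquad|\er(h)-\her(h)|\le C\eta^{-4/3}\left(\frac{\kappa^2d}N\right)^{1/3}.
\]
\item[(b)] For $\kappa$-shell distributions, the lower bound of Theorem~\ref{thm:shell} still holds when $h^*$ is required to satisfy~\eqref{eq:surround} with a constant $\eta=\eta(L)>0$.
\end{itemize}
\end{theorem}

Part (a) is proved in Section~\ref{sec:pf-upper} and part (b) in Section~\ref{sec:pf-shell}. The bound on the outer norm is an adaptation of the argument of~\cite{GKZ21}. It takes effect after $O(d)$ samples, whereas by part (b) the test error can stay bounded away from zero until $N$ is of order $\kappa^2d$.

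\subsection{Where Self-Regularity Fails}

Neither the thickness of the shell nor condition~\eqref{eq:surround} can be dropped.

\begin{proposition}\label{prop:fail}
\begin{itemize}
\item[(a)] If $X$ is uniform on the sphere of radius $\sqrt d$, where $d\ge2$, then $\Risk(N)\ge1/2$ for every $N$.
\item[(b)] Let $X\sim\mathcal N(0,I_d)$ with $d$ large. There is $h^*\in\Hrelu$ such that, for every sample of size $N\le e^{d/300}$ labeled by $h^*$, some $h\in\Hrelu$ has $\her(h)=0$ and $\er(h)\ge1/8$.
\end{itemize}
\end{proposition}

The proof is in Section~\ref{sec:pf-fail}. By part (a), normalizing the inputs destroys learnability, although the regression guarantees of~\cite{GKZ21} continue to hold. The other two activations of~\cite{GKZ21}, the sigmoid and the step, satisfy $-\sigma(z)=\sigma(-z)-1$ for $z\ne0$. For them a free threshold makes the sign constraint vacuous, so we do not consider them further.

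\section{Generalization Guarantees via Anti-Concentration}\label{sec:gen}

\subsection{A Uniform Convergence Theorem}

All our upper bounds come from one dimension-free statement. Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$, and let $R>0$. Denote by $\mathcal B$ the class of functions
\[
u(x)=\sum_ja_j\sigma(w_j^Tx)-t,\qquad\|a\|_1\le1,\quad\|w_j\|\le1,\quad|t|\le R,
\]
with finitely many terms and coefficients of either sign. Write $h_u=\ind\{u>0\}$.

\begin{theorem}\label{thm:uc}
Let $\Omega$ be a Borel subset of $\{\|x\|\le R\}$, let $\Lambda>0$, and let $\mathcal U\subset\mathcal B$ satisfy
\begin{equation}\label{eq:anti}
\P\left(X\in\Omega,\ |u(X)|\le s\right)\le\Lambda s\qquad\text{for all }u\in\mathcal U,\ s>0.
\end{equation}
Then, for every $N$ and every law of the labels,
\[
\E\sup_{u\in\mathcal U}|\er(h_u)-\her(h_u)|\le C\left(\frac{\Lambda^2R^2}N\right)^{1/3}+2\,\P(X\notin\Omega),
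\]
where $C$ is an absolute constant.
\end{theorem}

The proof is in Section~\ref{sec:pf-uc}. Non-negativity enters when we verify~\eqref{eq:anti}. A signed network with unit outer norm can be arbitrarily small everywhere, and a non-negative one cannot.

\subsection{Sample Complexity Analysis}

Let $\epsilon$ be at most a small constant and at least an inverse polynomial in $d$. By Theorems~\ref{thm:shell} and~\ref{thm:lc} and Proposition~\ref{prop:fail}, the sample size needed to bring $\Risk(N)$ or $\Gap(N)$ below $\epsilon$ is as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Input distribution & Sample size\\
\hline
$\kappa$-shell & $\Theta(\kappa^2d/\epsilon^3)$\\
Gaussian & $\Theta(d^2/\epsilon^3)$\\
Uniform in a ball & $\Theta(d^3/\epsilon^3)$\\
Symmetric log-concave & between $\Omega\bigl(d^2/(\epsilon^3\ln^8d)\bigr)$ and $O(d^3/\epsilon^3)$\\
Uniform on a sphere & infinite\\
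\hline
\end{tabular}
\end{center}

The lower bound in the fourth row requires $\epsilon\le c(\ln d)^{-8/3}$. The first row has a simple reading. The hard teachers have width $m\asymp\kappa^2/\epsilon^2$, and $\kappa^2d/\epsilon^3\asymp md/\epsilon$ is the usual cost of learning $md$ parameters. Non-negative classifiers of unlimited width are no harder to learn than those of this width.

\section{Conclusion and Future Directions}\label{sec:concl}

Non-negative output weights regularize classifiers as well as regressors, but the sample size grows by the square of the inverse thickness of the input shell, and the rate becomes a cube root. Two questions remain open. First, we do not know where a given log-concave distribution falls between $d^2$ and $d^3$. The uniform distributions on the cube and on the cross-polytope are natural test cases. Second, our results are statistical. We do not know whether $\Habs$ can be learned from Gaussian inputs in time polynomial in $d$ and $1/\epsilon$, as non-negative networks can from real-valued labels~\cite{Zhe26,DDWZ26}.

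\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:uc}}\label{sec:pf-uc}

Constants in this subsection are absolute. We may assume that $\mathcal U$ is non-empty. Since $|u|\le2R$ on $\Omega$, condition~\eqref{eq:anti} gives $P(\Omega)\le2\Lambda R$. We first record that $\mathcal B$ becomes smaller when it is restricted to a set of small measure.

\begin{lemma}\label{lem:local}
Let $A\subset\Omega$ be a fixed Borel set.
\begin{itemize}
\item[(i)] Every $r$-separated subset of $\mathcal B$ in $L_2(P|_A)$ has at most $\exp(CR^2P(A)/r^2)$ elements.
\item[(ii)] If $u_0\in\mathcal B$ and $\phi$ is $1$-Lipschitz with $\phi(0)=0$, then
\[
\E\sup_{u\in\mathcal B}(P_N-P)\bigl(\ind_A\,\phi(u-u_0)\bigr)\le CR\sqrt{P(A)/N}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $G$ be the isonormal Gaussian process on $L_2(P|_A)$, where $P|_A$ is the unnormalized restriction. By the Sudakov--Fernique inequality,
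\[
\E\sup_{\|w\|\le1}G\bigl(\sigma(w^T\cdot)\bigr)\le\E\sup_{\|w\|\le1}G(w^T\cdot)\le\bigl(\E\|X\|^2\ind_A\bigr)^{1/2}\le R\sqrt{P(A)}.
\]
The neuron with $w=0$ vanishes, so allowing both signs at most doubles this bound. Convex combinations do not increase it, and the threshold adds at most $R\sqrt{P(A)}$. Hence $\E\sup_{\mathcal B}G\le3R\sqrt{P(A)}$, and Sudakov's inequality gives the claim.

(ii) Symmetrize and remove $\phi$ by contraction. Then pass to single neurons as in (i) and remove $\sigma$ by contraction. With independent signs $\xi_i$, the resulting bound is
\[
\frac CN\left(\E\Bigl\|\sum_i\xi_i\ind_A(X_i)X_i\Bigr\|+R\,\E\Bigl|\sum_i\xi_i\ind_A(X_i)\Bigr|\right)\le CR\sqrt{P(A)/N}.\qedhere
\]
\end{proof}

The next lemma is the main step. It divides $\mathcal U$ into cells whose members nearly agree, both in the population and on the sample. Write $D(u,v)=\{x\in\Omega:h_u(x)\ne h_v(x)\}$.

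\begin{lemma}\label{lem:cells}
For every $0<\gamma\le R$ there is a non-random partition of $\mathcal U$ into at most $\exp(CR^2/\gamma^2)$ cells such that every cell $\Gamma$ satisfies
\[
\sup_{u,v\in\Gamma}P(D(u,v))\le C\Lambda\gamma,\qquad
\E\sup_{u,v\in\Gamma}P_N(D(u,v))\le C\Lambda\gamma+CR\sqrt{\frac{\Lambda}{\gamma N}}.
\]
\end{lemma}

\begin{proof}
Put $s_j=2^j\gamma$, and let $J$ be the least index with $s_J\ge2R$. We refine a partition in steps $j=J,J-1,\dots,0$. Before step $j$, each cell carries a set $A_j\subset\Omega$ of undecided inputs, with $P(A_j)\le4\Lambda s_j$. We start with the single cell $\mathcal U$ and $A_J=\Omega$.

In step $j$, choose a maximal $r_j$-separated subset of each cell in $L_2(P|_{A_j})$, where
\[
r_j^2=\Lambda\gamma\,2^{-j/2}s_j^2.
\]
Split the cell by assigning each member to a chosen center $u_j$ within distance $r_j$. By Lemma~\ref{lem:local}(i), the logarithm of the number of parts is at most
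\[
CR^2\Lambda s_j/r_j^2=C2^{-j/2}R^2/\gamma^2.
\]
Give the part with center $u_j$ the set $A_{j-1}=\{x\in A_j:|u_j(x)|\le2s_j\}$. Since $u_j\in\mathcal U$, condition~\eqref{eq:anti} gives $P(A_{j-1})\le2\Lambda s_j=4\Lambda s_{j-1}$, as required. Summing over $j$ bounds the number of final cells.

Fix a final cell $\Gamma$, together with its sets $A_J\supset\dots\supset A_{-1}$ and its centers $u_J,\dots,u_0$. If $u\in\Gamma$ and $x\in A_j\setminus A_{j-1}$, then $h_u(x)=h_{u_j}(x)$ unless $|u(x)-u_j(x)|\ge2s_j$. The $1$-Lipschitz function $\phi_j(z)=\min\{s_j,(|z|-s_j)_+\}$ satisfies
\[
\ind\{|z|\ge2s_j\}\le\phi_j(z)/s_j\le z^2/s_j^2.
\]
Hence, for $u,v\in\Gamma$,
\[
\ind_{D(u,v)}\le\ind_{A_{-1}}+B_u+B_v,\qquad\text{where}\quad B_u=\sum_{j=0}^J\ind_{A_j}\frac{\phi_j(u-u_j)}{s_j}.
\]
We have $P(A_{-1})\le2\Lambda\gamma$ and $PB_u\le\sum_jr_j^2/s_j^2\le4\Lambda\gamma$, which proves the first bound. The second follows because, by Lemma~\ref{lem:local}(ii),
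\[
\E\sup_{u\in\Gamma}(P_N-P)B_u\le\sum_{j=0}^J\frac{CR}{s_j}\sqrt{\frac{\Lambda s_j}N}\le CR\sqrt{\frac\Lambda{\gamma N}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
Inputs outside $\Omega$ contribute at most $2\,\P(X\notin\Omega)$. It remains to bound $\E\sup_u|(P_N-P)\ell_u|$, where $\ell_u(x,y)=\ind\{x\in\Omega,\ h_u(x)\ne y\}$. Set $\epsilon=(\Lambda^2R^2/N)^{1/3}$ and $\gamma=\epsilon/\Lambda$, so that
\[
R^2/\gamma^2=N\epsilon\qquad\text{and}\qquad R\sqrt{\Lambda/(\gamma N)}=\epsilon.
\]
If $\gamma>R$, then $P(\Omega)\le2\epsilon$ and we are done. Otherwise, apply Lemma~\ref{lem:cells} at the scales $2^k\gamma$ for $0\le k\le k_0$, where $k_0$ is the largest index with $2^{k_0}\gamma\le R$. Fix a representative of every cell. Let $\ell_u^k$ be the loss of the representative of the level-$k$ cell of $u$, and put $\ell_u^{k_0+1}=0$. Then
\[
\ell_u=(\ell_u-\ell_u^0)+\sum_{k=0}^{k_0}(\ell_u^k-\ell_u^{k+1}).
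\]
As $u$ varies, the $k$th summand ranges over $M_k$ functions, where $\ln(2M_k)\le C4^{-k}N\epsilon$. Each has second moment at most $C2^k\epsilon$; for $k=k_0$ this uses $P(\Omega)\le2\Lambda R$. By~\eqref{eq:bern}, the sum contributes at most $C\epsilon\sum_k(2^{-k/2}+4^{-k})\le C\epsilon$.

For the remaining term, let $Z_\Gamma=N\sup_{u,v\in\Gamma}P_N(D(u,v))$ for each level-$0$ cell $\Gamma$. If $u\in\Gamma$, then $|(P_N-P)(\ell_u-\ell^0_u)|\le Z_\Gamma/N+C\epsilon$. By~\eqref{eq:selfb} and Lemma~\ref{lem:cells},
\[
\E\max_\Gamma Z_\Gamma\le\ln\sum_\Gamma\E e^{Z_\Gamma}\le CN\epsilon+(e-1)\max_\Gamma\E Z_\Gamma\le CN\epsilon.\qedhere
\]
\end{proof}

\subsection{Proofs of the Upper Bounds in Theorems~\ref{thm:shell}--\ref{thm:relu}}\label{sec:pf-upper}

For shell distributions we take $\Omega=\{1/2\le\rho\le2\}$ and $R=2\sqrt d$. In Theorem~\ref{thm:lc} we may assume, by linear invariance, that $X$ is isotropic. For isotropic log-concave inputs we take $\Omega$ to be the ball of radius $R=C\sqrt d$ from Theorem~\ref{thm:lcfacts}(b). In both cases $\P(X\notin\Omega)\le1/N$ by Assumption~\ref{as:poly}.

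An even log-concave density is non-increasing along rays from the origin. For such a density and any positively homogeneous $f\ge0$, the function $F(z)=\P(f(X)\le z)$ therefore satisfies $F(z)\ge(z/z')^dF(z')$ for $0\le z<z'$. Consequently,
\begin{equation}\label{eq:dilate}
F(z')-F(z)\le d\,(z'-z)\,\frac{F(z')}{z'}.
\end{equation}

\begin{lemma}\label{lem:smallball}
Suppose that $\P(|w^TZ|\le s)\le C_0s$ for all unit vectors $w$ and all $s>0$. Let $f(x)=\sum_ja_j|w_j^Tx|$, where $a_j\ge0$, $\|a\|_1=1$ and $\|w_j\|=1$. Then $\P(f(Z)\le s)\le4C_0s$.
\end{lemma}

\begin{proof}
If $f(Z)\le s$, then $\sum_ja_j\ind\{|w_j^TZ|\le2s\}\ge1/2$. This sum has mean at most $2C_0s$, so Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:shell} and~\ref{thm:lc}]
On $\Omega$, every member of $\Habs$ agrees with $\ind\{f>t\}$ for some $f$ as in Lemma~\ref{lem:smallball} and some $t\in[0,R]$. By Theorem~\ref{thm:uc}, it suffices to verify~\eqref{eq:anti} for the functions $f-t$, with $\Lambda=C\kappa$ and $\Lambda=Cd$ respectively.

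For a shell distribution, $w^T\theta$ has a density bounded by an absolute constant, so Lemma~\ref{lem:smallball} applies to $\theta$. On the event $X\in\Omega$, the variable $f(X)=\rho f(\theta)$ has, at $z>0$, the density
\[
\E\left[\frac{p(z/f(\theta))}{f(\theta)}\,\ind\{z/2\le f(\theta)\le2z\}\right]\le\frac{2L\kappa}z\,\P(f(\theta)\le2z)\le C\kappa.
\]
In the log-concave case, Theorem~\ref{thm:lcfacts}(a) and Lemma~\ref{lem:smallball} give $F(z)\le4z$. By~\eqref{eq:dilate}, the function $F$ is $4d$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}(a)]
The sets $\{(x,y):w^Tx\ge\eta,\ y=0\}$ form a class of VC dimension at most $d+1$. With probability at least $1-e^{-d}$, their empirical and true measures differ by at most $C\sqrt{d/N}\le\eta/2$. Suppose that this holds and that $\her(h)\le\eta/4$. Then for each $j$, at least $\eta N/4$ indices $i$ satisfy both $w_j^TX_i\ge\eta$ and $f(X_i)\le b$. All terms of $f$ are non-negative, so
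\[
Nb\ge\sum_{i:f(X_i)\le b}f(X_i)\ge\|a\|_1\,\frac{\eta^2N}4.
\]
This is the bound on the outer norm. After rescaling, we may therefore write $h=\ind\{f>t\}$ with $t=\eta^2/4$ and $\|a\|_1\le1$.

We verify~\eqref{eq:anti} with $\Lambda=C\kappa/t$ for all such functions $f-t$. The case $s>t/2$ is trivial, so let $s\le t/2$. For a shell distribution, the conditions $|\rho f(\theta)-t|\le s$ and $\rho\le2$ force $f(\theta)\ge t/4$. Given $\theta$, they then confine $\rho$ to an interval of length at most $8s/t$, which has probability at most $8L\kappa s/t$. In the log-concave case,~\eqref{eq:dilate} gives the bound $2ds/t$.

Theorem~\ref{thm:uc} now bounds the expected uniform gap over this non-random class by $C\eta^{-4/3}(\kappa^2d/N)^{1/3}$. By the bounded differences inequality, the gap exceeds its mean by more than $\sqrt{d/N}$ with probability at most $e^{-d}$. Since $N\ge d$, this extra term is absorbed.
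\end{proof}

\subsection{A Random Teacher}\label{sec:teacher}

Both lower bounds use the same teacher. Let $W=(w_1,\dots,w_m)$ consist of independent $\mathcal N(0,I_d/d)$ vectors, fix $t>0$, and set
\[
f_W(x)=\frac{\sqrt{\pi/2}}m\sum_{j=1}^m|w_j^Tx|,\qquad h_W=\ind\{f_W>t\}\in\Habs.
\]
For a fixed $x=\rho\theta$ we have $f_W(x)=\rho f_W(\theta)$, and $f_W(\theta)$ is the average of $m$ independent copies of $\sqrt{\pi/2}\,|g|$, where $g\sim\mathcal N(0,1)$. It has mean $1$, variance at most $1/m$, and fourth central moment at most $C/m^2$.

Let $I$ be the mutual information between $W$ and the sample $(X_i,h_W(X_i))_{i\le N}$. Define
\[
Q_m=\sup_{t'>0}\P\left(|\ln(\rho/t')|\le m^{-1/2}\right).
\]
The first lemma below says that only inputs near the decision boundary are informative. The second says that locating neurons requires information.

\begin{lemma}\label{lem:info}
$I\le CN(Q_m+m^{-3/4})$, where $C$ is an absolute constant.
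\end{lemma}

\begin{proof}
The inputs are independent of $W$, so $I\le N\,H(Y_1\mid X_1)$. Condition on $X_1$ and put $z=|\ln(\rho/t)|$. The label differs from $\ind\{\rho>t\}$ only if
\[
|f_W(\theta)-1|\ge|t/\rho-1|\ge\tfrac12\min\{z,1\}.
\]
By Chebyshev's inequality, this has probability at most $4/(m\min\{z,1\}^2)$. A bit with mean $q$ has entropy at most $Cq^{3/4}$. Hence the conditional entropy is at most $Cm^{-3/4}$ when $z>1$, and at most $C(1+k)^{-3/2}$ when $z\le1$ and $k\le z\sqrt m<k+1$. Each of the latter events has probability at most $2Q_m$. Summing over $k\ge0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:count}
Let $S\subset\R^d$ be a set computed from the sample and independent randomness. If the $\mathcal N(0,I_d/d)$ measure of $S$ is always at most $e^{-\lambda}$, then
\[
\E\,\#\{j:w_j\in S\}\le(I+m)/\lambda.
\]
\end{lemma}

\begin{proof}
Let $n$ be the count, and let $n'$ be the same count for a copy of $W$ independent of $S$. Then $\E e^{\lambda n'}\le2^m$. The Donsker--Varadhan inequality gives $\lambda\E n\le I+\ln\E e^{\lambda n'}$.
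\end{proof}

\subsection{Proofs of the Lower Bounds in Theorems~\ref{thm:shell} and~\ref{thm:relu}}\label{sec:pf-shell}

Take
\[
t=1-\frac1{2\kappa},\qquad m=\left\lceil C_1\max\left\{\kappa^2,(N\kappa/d)^{2/3}\right\}\right\rceil,
\]
where $C_1$ is a large constant to be chosen. Then $\kappa/\sqrt m$ is of order $\epsilon_N$, and $m\le d^{2K+1}$ for large $d$. Call $W$ \emph{good} if
\begin{itemize}
\item[(G1)] $1/2\le\|w_j\|\le2$ for all $j$;
\item[(G2)] $|\bar w_j^T\bar w_l|\le d^{-1/4}$ for all $j\ne l$;
\item[(G3)] $\E_\theta(f_W(\theta)-1)^4\le C_2/m^2$.
\end{itemize}
Recall that $\P(|\bar w_j^Tv|>s)\le2e^{-ds^2/2}$ for any unit vector $v$. Conditions (G1) and (G2) hold with probability $1-o(1)$ by a union bound. By Markov's inequality, we can choose the absolute constant $C_2$ so that $W$ is good with probability at least $0.9$.

For any $W'$, let $S(W')=\{w:\max_l|\bar w^T\bar w'_l|>1/16\}$. Its Gaussian measure is at most $2me^{-d/512}\le e^{-d/1000}$.

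\begin{lemma}\label{lem:sep}
Let $C_1$ be large enough. If $W$ and $W'$ are good and at most $m/100$ of the vectors $w_j$ lie in $S(W')$, then $P(h_W\ne h_{W'})\ge c\kappa/\sqrt m$.
\end{lemma}

\begin{proof}
Let $k=\lceil4(2K+1)\rceil$ and $q=2k+2$. By (G2), the Gram matrix of the tensors $(\bar w'_l)^{\otimes k}$ has operator norm at most $1+md^{-k/4}\le2$. Hence $\sum_l(v^T\bar w_l')^{2k}\le2$ for every unit vector $v$, and
\[
\sum_{j,l}(\bar w_j^T\bar w'_l)^q\le2\sum_j\max_l(\bar w_j^T\bar w_l')^2\le2\left(\frac m{256}+\frac m{100}\right)\le\frac m{32}.
\]
Put $T_W=\sum_j\|w_j\|\,\bar w_j^{\otimes q}$. Since $q$ is even, (G1) gives $\|T_W\|^2\ge m/4$, and likewise for $W'$. The last display gives $\langle T_W,T_{W'}\rangle\le m/8$. Thus $\|T_W-T_{W'}\|^2\ge m/4$.

Let $\Delta=f_W-f_{W'}$. By homogeneity, $\E_\theta\Delta(\theta)^2$ equals the second moment of $\Delta$ under $\mathcal N(0,I_d)$. Let $\alpha_q$ be the $q$th coefficient of $|\cdot|$ in the orthonormal Hermite basis; it is non-zero because $q$ is even. Keeping only the Hermite component of degree $q$, we get
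\[
\E_\theta\Delta(\theta)^2\ge\frac{\pi\alpha_q^2}{2m^2}\|T_W-T_{W'}\|^2\ge\frac cm.
\]
By (G3), $\E_\theta\Delta(\theta)^4\le16C_2/m^2$. The Paley--Zygmund inequality gives
\[
\P_\theta\left(|\Delta(\theta)|\ge c_1/\sqrt m\right)\ge2c_2,
\]
where $c_1,c_2>0$ depend only on $K$. Also by (G3), if $C_1$ is large enough, then
\begin{equation}\label{eq:near}
\P_\theta\left(|f_W(\theta)-1|>\frac1{8\kappa}\right)\le\frac{C_2(8\kappa)^4}{m^2}\le\frac{c_2}2,
\end{equation}
and likewise for $W'$.

So with probability at least $c_2$ over $\theta$, the values $f_W(\theta)$ and $f_{W'}(\theta)$ are within $1/(8\kappa)$ of $1$ and at least $c_1/\sqrt m$ apart. For such $\theta$, the critical radii $t/f_W(\theta)$ and $t/f_{W'}(\theta)$ are within $1/(4\kappa)$ of $t$, hence in $[1-1/\kappa,1]$, and they are at least $c_1/(2\sqrt m)$ apart. The two classifiers disagree whenever $\rho$ lies between these radii, where its density is at least $\kappa/L$.
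\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:shell}]
Definition~\ref{def:shell} gives $Q_m\le4L\kappa/\sqrt m+Le^{-d/L}\le C\kappa/\sqrt m$. By Lemma~\ref{lem:info} and the choice of $m$,
\[
I\le CN\kappa/\sqrt m\le C\,C_1^{-3/2}md.
\]
Fix a learner $\hat h$. Draw $W'$ from the conditional law of $W$ given the sample, using fresh randomness. Then $(W',\hat h)$ has the same law as $(W,\hat h)$. Lemma~\ref{lem:count} with $\lambda=d/1000$ and Markov's inequality give
\[
\P\left(\#\{j:w_j\in S(W')\}>\frac m{100}\right)\le10^5\,\frac{I+m}{md}\le0.1
\]
when $C_1$ and $d$ are large. The hypotheses of Lemma~\ref{lem:sep} therefore hold with probability at least $0.7$. By the triangle inequality,
\[
2\,\E\left[\ind\{W\text{ good}\}\,P(\hat h\ne h_W)\right]\ge\E\left[\ind\{W,W'\text{ good}\}\,P(h_W\ne h_{W'})\right]\ge\frac{c\kappa}{\sqrt m}\ge c\,\epsilon_N.
\]
Hence the learner has expected error at least $c\,\epsilon_N$ for some good teacher.
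\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}(b)]
It suffices to check~\eqref{eq:surround} for every good $W$. The label is $0$ whenever $\rho\le1-3/(4\kappa)$ and $|f_W(\theta)-1|\le1/(8\kappa)$. By~\eqref{eq:near}, it follows that $\P(Y=0)\ge1/(8L)$. Both $h_W$ and the law of $X$ are even, so
\[
\P(w^TX\ge\eta,\ Y=0)\ge\frac12\left(\frac1{8L}-\P(|w^TX|<\eta)\right)\ge\frac12\left(\frac1{8L}-C\eta-Le^{-d/L}\right).
\]
The right-hand side is at least $\eta$ for a small $\eta=\eta(L)$ and large $d$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:lc}}\label{sec:pf-lc}

The radius and the direction may now be dependent, so the previous argument does not apply. Instead, we locate the teacher's neurons through the Fourier transform of the learned classifier on a thin shell.

By linear invariance, assume that $X$ is isotropic. Theorem~\ref{thm:lcfacts}(d) gives $\P(|\ln\rho|\le C/\sqrt d)\ge1/2$. By the pigeonhole principle,
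\begin{equation}\label{eq:Qlow}
Q_m\ge c\sqrt{d/m}\qquad\text{for all }m\ge d.
\end{equation}
Put $\omega^2=C_3\ln d$, where $C_3$ is a large constant, and let $c_3$ be a small constant. Choose the least integer $m\ge d$ such that
\begin{equation}\label{eq:mchoice}
NQ_m\le c_3\,md/\omega^4.
\end{equation}
Since $Q_m\le1$, we have $m\le d^{K+1}$ for large $d$. Choose $t$ so that the shell $A=\{|\ln(\rho/t)|\le m^{-1/2}\}$ has $P(A)\ge Q_m/2$. Then $P(A)\ge1/m$ by~\eqref{eq:Qlow}, and so $t\le C$ by Theorem~\ref{thm:lcfacts}(b). We use the teacher of Section~\ref{sec:teacher} with these $m$ and $t$. Let $\nu=P(\,\cdot\mid A)$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\nu)$, and set
\[
\psi_w(x)=-\cos(\omega\,w^Tx/t).
\]
The next two lemmas show that a fixed function correlates with $\psi_w$ for very few $w$, whereas the teacher correlates with $\psi_{w_j}$ at each of its own neurons.

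\begin{lemma}\label{lem:rare}
Let $C_3$ be large enough in terms of $K$. For every fixed $G:\R^d\to[-1,1]$ and $w\sim\mathcal N(0,I_d/d)$,
\[
\P\left(|\langle\psi_w,G\rangle|>m^{-2}\right)\le e^{-d}.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil d/\ln d\rceil$. We have $|\langle\psi_w,G\rangle|\le|\int G(x)e^{i\omega w^Tx/t}\,d\nu(x)|$. Expand the $2r$th power of the right-hand side and integrate over $w$. Using $|G|\le1$ and $\nu\le mP$, we obtain
\[
\E|\langle\psi_w,G\rangle|^{2r}\le m^{2r}\,\E\exp\left(-\frac{\omega^2r\|Z\|^2}{dt^2}\right),\qquad Z=\frac1{\sqrt{2r}}\sum_{l=1}^r(X'_l-X''_l),
\]
where the $X'_l$ and $X''_l$ are independent copies of $X$. The vector $Z$ is isotropic and log-concave, so its density is at most $C^d$ by Theorem~\ref{thm:lcfacts}(c). By Markov's inequality, the probability in the lemma is at most
\[
m^{6r}\,C^d\left(\frac{\pi dt^2}{\omega^2r}\right)^{d/2}\le e^{12(K+1)d}\left(\frac C{C_3}\right)^{d/2}\le e^{-d}.\qedhere
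\]
\end{proof}

\begin{lemma}\label{lem:signal}
Let $C_3\ge4(K+1)$. There is an absolute constant $c_4>0$ such that, for large $d$, all $x\in A$ and all $j$,
\[
\E_W\left[\psi_{w_j}(x)h_W(x)\right]\ge\frac{c_4}{\omega^2\sqrt m}.
\]
\end{lemma}

\begin{proof}
Take $j=1$ and write $w_l^Tx=\rho g_l$ with independent standard normal $g_l$. Then $\psi_{w_1}(x)=-\cos(\omega'g_1)$ and $h_W(x)=\ind\{\sum_l|g_l|>\tau\}$, where, uniformly over $x\in A$,
\[
\omega'=\frac{\omega\rho}t=(1+o(1))\,\omega,\qquad\tau=m\sqrt{\frac2\pi}\,\frac t\rho=m\sqrt{\frac2\pi}+O(\sqrt m).
\]
Let $p_m$ be the density of $V=\sum_{l\ge2}|g_l|$. The local central limit theorem gives $p_m(\tau)\ge c/\sqrt m$. The characteristic function $\varphi$ of $|g_1|$ satisfies $|\varphi(\xi)|\le\min\{e^{-c\min(\xi^2,1)},C/|\xi|\}$. Fourier inversion therefore gives $\|p_m'\|_\infty\le\int|\xi||\varphi(\xi)|^{m-1}d\xi\le C/m$. Thus
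\[
\E[h_W(x)\mid g_1]=\P(V>\tau)+p_m(\tau)|g_1|+O(g_1^2/m).
\]
Now $\E\cos(\omega'g_1)=e^{-\omega'^2/2}\le1/m$. Two integrations by parts and the Riemann--Lebesgue lemma give
\[
-\E\,|g_1|\cos(\omega'g_1)=-\sqrt{\frac2\pi}\int_0^\infty ze^{-z^2/2}\cos(\omega'z)\,dz=\frac{\sqrt{2/\pi}+o(1)}{\omega^2}.
\]
The expectation in the lemma is therefore at least $c/(\omega^2\sqrt m)-C/m$. The second term is negligible because $m\ge d$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lc}]
Fix a learner $\hat h$, and put
\[
S=\{w:|\langle\psi_w,\hat h\rangle|>m^{-2}\},\qquad n=\#\{j:w_j\in S\}.
\]
By Lemma~\ref{lem:rare}, the set $S$ always has Gaussian measure at most $e^{-d}$. Lemmas~\ref{lem:info} and~\ref{lem:count}, together with~\eqref{eq:Qlow} and~\eqref{eq:mchoice}, give
\begin{equation}\label{eq:En}
\E n\le Cc_3\,m/\omega^4+m/d.
\end{equation}
Next apply Lemma~\ref{lem:rare} with $G=\psi_{w_l}$ and $w=w_j$, for every pair $j\ne l$. With probability at least $1-m^2e^{-d}$, the Gram matrix of $\psi_{w_1},\dots,\psi_{w_m}$ has operator norm at most $2$. On this event, the Cauchy--Schwarz inequality gives
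\begin{align*}
\sum_j\langle\psi_{w_j},h_W\rangle
&=\Bigl\langle\sum_j\psi_{w_j},\,h_W-\hat h\Bigr\rangle+\Bigl\langle\sum_{j:w_j\in S}\psi_{w_j},\,\hat h\Bigr\rangle+\sum_{j:w_j\notin S}\langle\psi_{w_j},\hat h\rangle\\
&\le\sqrt{2m\,\nu(\hat h\ne h_W)}+\sqrt{2n}+1/m.
\end{align*}
Off this event, the left-hand side is at most $m$. Taking expectations and using Lemma~\ref{lem:signal},
\[
\frac{c_4\sqrt m}{\omega^2}\le\sqrt{2m\,\E\nu(\hat h\ne h_W)}+\sqrt{2\,\E n}+o(1).
\]
By~\eqref{eq:En}, the last two terms add up to at most half of the left-hand side when $c_3$ is small and $d$ is large. Hence $\E\nu(\hat h\ne h_W)\ge c/\omega^4$, and so
\begin{equation}\label{eq:riskQ}
\Risk(N)\ge c\,Q_m/\omega^4.
\end{equation}

It remains to bound $Q_m$ from below. If $m=d$, then $Q_m\ge c$ by~\eqref{eq:Qlow}. Otherwise~\eqref{eq:mchoice} fails for $m-1$. Since $Q_{m-1}\le2Q_m$, this gives $Q_m\ge c\,md/(N\omega^4)$. Multiplying by the square of~\eqref{eq:Qlow} yields $Q_m^3\ge c\,d^2/(N\omega^4)$. In both cases,~\eqref{eq:riskQ} gives
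\[
\Risk(N)\ge c\,\omega^{-16/3}\min\left\{1,(d^2/N)^{1/3}\right\}.
\]
This is the claimed bound, since $\omega^2=C_3\ln d$. The argument did not use that the density is even.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}\label{sec:pf-fail}

\begin{proof}
\textbf{Part (a).} The cosine transform, which sends a function $\mu$ on the sphere to $\theta\mapsto\int|w^T\theta|\,\mu(w)\,dw$, multiplies the spherical harmonics of each even degree by a non-zero constant~\cite[Section~3.5]{Sch14}. Let $g$ be an even polynomial that does not vanish identically on the sphere. For small $\delta>0$, the function $1+\delta g$ is then the cosine transform of a positive function. By taking Riemann sums, it is a uniform limit of non-negative symmetric networks. The zero set of $g$ has measure zero, so $\ind\{g>0\}$ lies in the $L_1(P)$ closure of $\Habs$. Even polynomials are dense among the even functions in $L_2(P)$, so this closure contains every even Borel classifier.

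Divide the sphere into $M$ symmetric sets of equal measure, and label them by independent fair coins. The sample meets at most $N$ of these sets, so every learner has expected error at least $(1-N/M)/2$. Replacing each labeling by a member of $\Habs$ within $L_1$ distance $\delta'$ changes the expected error by at most $(N+1)\delta'$. Now let $\delta'\to0$ and $M\to\infty$.

\medskip\noindent\textbf{Part (b).} With $b=0$ in~\eqref{eq:net}, every polyhedral cone is the zero set of a member of $\Hrelu$. Write $x=(x_1,x')\in\R\times\R^{d-1}$. The Gaussian measure of the cone $\{x_1\ge\|x'\|/\sqrt d\}$ tends to $\P(g\ge1)>0.158$. Choose a polyhedral cone $\mathcal C$ inside it with measure at least $0.15$, and let $h^*=\ind\{x\notin\mathcal C\}$. Let $\widehat{\mathcal C}\subset\mathcal C$ be the cone generated by the sample points in $\mathcal C$. Then $h=\ind\{x\notin\widehat{\mathcal C}\}$ belongs to $\Hrelu$ and fits the sample.

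Let $X=(X^{(1)},X')$ be a fresh input, and put $v=X'/\|X'\|$. With probability at least $1-Ne^{-(d-1)/200}=1-o(1)$, every sample point $(y_1,y')$ satisfies $v^Ty'\le\|y'\|/10$. In that case the linear function $y\mapsto v^Ty'-\sqrt d\,y_1/10$ is non-positive on $\widehat{\mathcal C}$. It is positive at $X$ unless $X^{(1)}\ge10\|X'\|/\sqrt d$, an event of probability less than $0.01$ for large $d$. Hence $P(\widehat{\mathcal C})\le0.02$, and $\er(h)=P(\mathcal C)-P(\widehat{\mathcal C})\ge1/8$.
\end{proof}

\end{document}
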